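\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{claim}{Claim}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\dist}{\mathrm{dist}}

\title{An Approximation Equivalence between Capacitated Arc Routing and Vehicle Routing with Equal Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Capacitated Arc Routing Problem (CARP) places demands on the edges of a graph. It contains the Capacitated Vehicle Routing Problem (CVRP), which places them on vertices. Approximation algorithms for CVRP have so far been carried over to CARP one at a time. We prove that, for equal demands, every $\rho$-approximation algorithm for CVRP yields a $(1+\varepsilon)\rho$-approximation algorithm for CARP. The reduction subdivides edges and multiplies the capacity by $\lceil1/\varepsilon\rceil$. Hence the two equal-demand problems have the same approximation threshold when the capacity $k$ is part of the input, and their thresholds for fixed $k$ tend to a common limit. We also obtain randomized approximation schemes for equal-demand CARP, in polynomial time on planar graphs for fixed $k$ and in quasi-polynomial time on minor-free graphs for arbitrary $k$.

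We then determine which demands allow a transformation of this kind. Replacing each edge by a gadget that depends only on its cost and demand can preserve the optimum arbitrarily well if and only if the capacity amounts to a bound on the number of served edges. In every other case the distortion is at least $\frac{34}{33}$.
\end{abstract}

\section{Introduction}
The \textsc{Capacitated Arc Routing Problem} (CARP) of \citet{GW81} models services that are performed along streets. Its input is an undirected graph with edge costs, a depot $v_0$, a set $E^*$ of \emph{required edges} with positive integer demands, and a vehicle capacity $k$. Each vehicle follows a closed walk from the depot and serves some of the required edges that it traverses, with total demand at most $k$. Every required edge must be served by one vehicle, and the total cost of the walks is to be minimized. We speak of \emph{equal-demand CARP} if all demands are 1, and of \emph{general CARP} otherwise.

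Without the capacity, CARP is the \textsc{Rural Postman Problem} (RPP). The counterparts of CARP and RPP with demands on vertices are the \textsc{Capacitated Vehicle Routing Problem} (CVRP) and the metric \textsc{Traveling Salesman Problem} (TSP). Applications of arc routing, such as refuse collection and winter road maintenance, are surveyed by \citet{Cor21}.

This paper compares the approximability of CARP and CVRP. A \emph{$\rho$-approximation algorithm} runs in polynomial time and returns a solution of cost at most $\rho$ times the optimum. The \emph{approximation threshold} of a problem is the infimum of the constants $\rho$ for which such an algorithm exists.

\subsection{Related work}
We begin with CVRP. Cutting a $\frac32$-approximate TSP tour into pieces gives the ratio $\frac52$ for equal demands \citep{HR85,AG90} and $\frac72$ for general demands \citep{AG87}. \citet{BTV23} lowered both ratios by an absolute constant, and \citet{FMRS22} lowered the second to about $3.194$. For equal demands, \citet{ZX25a} obtained $\frac52-\Theta(1/\sqrt k)$.

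Equal-demand CVRP also has approximation schemes on restricted graphs. For fixed $k$ there is a polynomial-time scheme (PTAS) on planar graphs \citep{BKS19} and on graphs of bounded genus \citep{CFKL20}. For arbitrary $k$ there is a randomized quasi-polynomial-time scheme (QPTAS) on minor-free graphs \citep{CLPP23}.

For CARP, \citet{Jan93} adapted tour partitioning and obtained ratios that tend to $\frac52$ and $\frac72$ as $k$ grows. \citet{BHNS14} removed the assumption of the triangle inequality. \citet{ZX25b} pointed out that the guarantees for CARP had fallen behind those for CVRP, and asked whether CVRP techniques extend to CARP. They proved a ratio of $\frac52-\Theta(1/\sqrt k)$ for equal demands, which is still larger than their ratio for CVRP at every $k\ge3$.

Two further algorithms have since been extended. Using matroid parity, \citet{ZX26} obtained the ratio $2$ for equal-demand CVRP and CARP. \citet{Wang26} obtained $\frac52$ for general CVRP and CARP. To our knowledge these are the best published ratios for arbitrary $k$. Both papers treat CARP by a separate version of the particular algorithm.

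The closest earlier result concerns the uncapacitated case. \citet{Li26} showed that an $\alpha$-approximation for metric TSP gives an $(\alpha+\varepsilon)$-approximation for RPP, using the edge subdivision of \citet{Lam14}. With capacities, transformations from CARP to node routing are a standard tool of exact methods \citep{PAG87,LPU06,BM06}. They rely on forced edges or non-metric costs, and they do not transfer approximation ratios.

This leaves open the question behind all of these extensions: is capacitated arc routing harder to approximate than capacitated vehicle routing?

\subsection{Our results}
For equal demands and arbitrary capacity, it is not. For every positive integer $N$, a $\rho$-approximation for CVRP with capacity $kN$ gives a $(1+\frac1N)\rho$-approximation for CARP with capacity $k$ (Theorem~\ref{main}). The CVRP algorithm is called once, as a black box. It follows that the two problems have the same approximation threshold, and that their thresholds for fixed $k$ have the same limit (Theorem~\ref{threshold}). The reduction preserves planarity, genus and excluded minors. It thus gives what are, to our knowledge, the first approximation schemes for CARP on these classes (Corollary~\ref{schemes}). Table~\ref{res} lists the consequences.

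\begin{table}[ht]
\small\centering
\begin{tabular}{llll}
\hline
Graphs & Capacity & Previous result & Our result\\
\hline
general & arbitrary & $2$ \citep{ZX26} & any constant CVRP ratio, plus $\varepsilon$\\
planar, bounded genus & fixed & at most $2$ \citep{ZX26} & randomized PTAS\\
minor-free & arbitrary & $2$ \citep{ZX26} & randomized QPTAS\\
\hline
\end{tabular}
\caption{Consequences of the reduction for equal-demand CARP.}
\label{res}
\end{table}

For general demands, the reduction works if vehicles may be overloaded by a factor $1+\theta$ and we pay once more for the edges of demand above $\theta k$ (Theorem~\ref{general}). Some such relaxation is needed. We characterize the capacities and demand sets for which edge-by-edge gadgets can preserve the optimum, and show that our loss of order $1/N$ is optimal for gadgets with $N$ customers (Theorem~\ref{dichotomy}). For general demands a constant loss remains even if the gadgets depend on the whole instance, provided that they keep every tour feasible (Theorem~\ref{adaptive}). These lower bounds concern transformations, and do not separate the thresholds of the two general-demand problems.

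The reduction spreads the demand of each required edge $e$ evenly along it. A CVRP solution may then divide $e$ among many vehicles, some of which turn back in its interior. A vehicle that serves a fraction $x$ of $e$ without crossing it has paid at least $x\cdot2c(e)$. This is the same fraction of the cost of serving all of $e$ by a round trip. So the CVRP solution contains a fractional assignment of edges to vehicles and has already paid for it. With equal demands, that assignment can be rounded without loss.

\section{Preliminary}
Let $G=(V,E)$ be a connected undirected graph with a depot $v_0\in V$ and costs $c:E\to\mathbb Q_{\ge0}$. Parallel edges are allowed, and the triangle inequality is not assumed. We exclude loops, since a loop can be replaced by an edge to a new vertex and a zero-cost edge back. The cost of a walk counts edges with multiplicity, and $\dist$ denotes the shortest-path distance. A \emph{tour} is a closed walk from $v_0$. We write $[t]=\{1,\dots,t\}$.

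\begin{definition}[CARP]
Given $G$, a capacity $k$, and a set $E^*\subseteq E$ with demands $d:E^*\to[k]$, find tours of minimum total cost and assign each edge of $E^*$ to one tour that traverses it, so that each tour receives total demand at most $k$.
\end{definition}

\begin{definition}[CVRP]
Given $G$, a capacity $K$, and customers located at vertices with demands at most $K$, find tours of minimum total cost and assign each customer to one tour that visits it, so that each tour receives total demand at most $K$.
\end{definition}

A tour \emph{serves} what is assigned to it, and the total demand that it serves is its \emph{load}. In equal-demand CVRP all demands are 1. Our definition of CVRP is equivalent to the usual metric one: take shortest-path distances, and expand each step of a solution into a shortest path. We write $\OPT(I)$ for the optimum of an instance $I$, and $\OPT$ for the optimum of the given CARP instance.

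A customer can be replaced by a pendant required edge of cost zero. Thus CVRP is a special case of CARP with the same capacity.

For $e=(u,v)\in E^*$, let $\delta(e)=\frac12(\dist(v_0,u)+c(e)+\dist(v_0,v))$, and let $\delta(E^*)=\sum_{e\in E^*}\delta(e)$. The cheapest tour through $e$, called its \emph{trivial tour}, costs $2\delta(e)$. So every feasible tour costs at least the sum of $\frac2k d(e)\delta(e)$ over the edges that it serves. This gives the usual radial bound.

\begin{lemma}[\citealp{Jan93}]\label{radial}
It holds that $\frac2k\sum_{e\in E^*}d(e)\delta(e)\le\OPT$.
\end{lemma}

An \emph{assignment problem} has jobs $e$ with sizes $d(e)$, machines $i$ with capacities $b_i$, and a set of allowed pairs $(i,e)$ with prices $p_{ie}\ge0$. A \emph{fractional assignment} is a vector $x\ge0$ on the allowed pairs such that $\sum_i x_{ie}=1$ for each job and $\sum_e d(e)x_{ie}\le b_i$ for each machine. Its price is $\sum p_{ie}x_{ie}$.

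\begin{lemma}[\citealp{Sch03,ST93}]\label{assign}
Suppose that there is a fractional assignment of price $P$.
\begin{enumerate}
\item[(1)] If all sizes are 1 and all capacities are integers, then an integral assignment of minimum price can be found in polynomial time, and its price is at most $P$.
\item[(2)] In general, the jobs can be assigned along allowed pairs in polynomial time, at price at most $P$, so that each capacity is exceeded by at most the largest size.
\end{enumerate}
\end{lemma}

\section{The Algorithms}
We first recall the reduction for RPP and explain why it does not handle capacities.

\subsection{The previous subdivision algorithm}
The reduction of \citet{Lam14} and \citet{Li26} replaces each required edge by a path of many short edges. A TSP tour visits all vertices of this path, so it misses at most one of the short edges. Adding two copies of each missing edge gives an Eulerian graph that contains every path. This graph can be traversed so that each path is crossed in one piece, which gives an RPP tour.

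The last step joins parts of the walk that enter a path from opposite ends. With capacities, these parts may belong to different vehicles, and joining them mixes their loads. Moreover, a vehicle that does cross the path may have no room for its whole demand. We therefore keep the vehicles separate, and decide who serves which edge by one global assignment.

\subsection{Our algorithm}
Consider an instance of equal-demand CARP. Let $K\ge k$ be an integer, and put $N=\floor{K/k}$. The main case is $K=kN$. Other values of $K$ are used only for Theorem~\ref{threshold}.

We construct an instance $J$ of equal-demand CVRP with capacity $K$. Each required edge $e$ is replaced by a path $P_e$ with $N$ inner vertices and $N+1$ edges, each of cost
\[
\gamma_e=c(e)/N .
\]
The inner vertices of these paths are the customers. The other edges are unchanged. Note that $P_e$ is slightly longer than $e$.

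Let $\W=\{W_1,\dots,W_t\}$ be a solution to $J$. Cut $W_i$ at each of its visits to a vertex of $V$. Every resulting piece either is a non-required edge or lies within a single path $P_e$. A piece in $P_e$ is a \emph{crossing} if it joins the two ends of $P_e$, and an \emph{excursion} if it returns to the end where it started. The \emph{projection} $T_i$ of $W_i$ is the tour in $G$ obtained by deleting the excursions and replacing each crossing of $P_e$ by $e$.

Next, we form an assignment problem whose jobs are the required edges. For $i\in[t]$, machine $i$ has capacity $k$. The pair $(i,e)$ is allowed if $T_i$ visits an endpoint of $e$, and its price is
\begin{equation}\label{price}
p_{ie}=\begin{cases}0&\text{if $T_i$ traverses $e$,}\\ 2c(e)&\text{otherwise.}\end{cases}
\end{equation}
An additional machine $0$ represents trivial tours. It has capacity $|E^*|$ and accepts each edge $e$ at price $2\delta(e)$. Algorithm~\ref{alg} lists the steps.

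\begin{algorithm}[ht]
\caption{The reduction from equal-demand CARP to equal-demand CVRP}
\label{alg}
\small
\textbf{Input:} An instance of equal-demand CARP, an integer $K\ge k$, and a CVRP algorithm $\mathcal A$.\\
\textbf{Output:} A feasible set of tours $\T$.
\begin{algorithmic}[1]
\State Construct $J$, and run $\mathcal A$ on it to obtain $\W=\{W_1,\dots,W_t\}$.
\State\label{first} Compute the projections $T_1,\dots,T_t$.
\State Find an integral assignment of $E^*$ to the machines $0,1,\dots,t$ of minimum price.
\State If $e$ is assigned to $i\in[t]$, let $T_i$ serve it. If $T_i$ does not traverse $e$, insert a round trip along $e$.
\State\label{last} Serve each edge assigned to machine $0$ by its trivial tour.
\State \Return the set $\T$ of all these tours.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
We first bound the optimum of $J$, and then bound the cost of converting a solution back. The two bounds together give our main theorem.

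\begin{lemma}\label{forward}
It holds that $\OPT(J)\le(1+\frac1N)\OPT$.
\end{lemma}
\begin{proof}
In an optimal CARP solution, replace every traversal of a required edge $e$ by a traversal of $P_e$, which costs $(1+\frac1N)c(e)$. Let the tour that serves $e$ serve all $N$ customers of $P_e$. Each load is at most $kN\le K$.
\end{proof}

The next lemma is the key step. It is proved in Section~\ref{theproof}.

\begin{lemma}\label{backward}
For every solution $\W$ to $J$, lines~\ref{first}--\ref{last} produce a feasible CARP solution $\T$ with
\[
c(\T)\le c(\W)+\Big(1-\frac{kN}{K}\Big)\cdot2\delta(E^*).
\]
\end{lemma}

When $K=kN$ the conversion never increases the cost, and so
\begin{equation}\label{sandwich}
\OPT\le\OPT(J)\le\Big(1+\frac1N\Big)\OPT .
\end{equation}

\begin{theorem}\label{main}
Let $K\ge k$ and $N=\floor{K/k}$. If $\mathcal A$ has ratio $\rho$ for equal-demand CVRP with capacity $K$, then Algorithm~\ref{alg} has ratio
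\[
\Big(1+\frac1N\Big)\rho+\frac{k(K-kN)}{K}
\]
for equal-demand CARP with capacity $k$. In particular, its ratio is $(1+\frac1N)\rho$ when $K=kN$. It calls $\mathcal A$ once, on a subdivision of $G$, and otherwise takes time polynomial in $N$ and the input size.
\end{theorem}
\begin{proof}
By Lemma~\ref{forward}, we have $c(\W)\le(1+\frac1N)\rho\cdot\OPT$. By Lemma~\ref{radial}, we have $2\delta(E^*)\le k\cdot\OPT$. Substituting both into Lemma~\ref{backward} gives the ratio. The instance $J$ has $|V|+N|E^*|$ vertices, and the assignment is found in polynomial time by Lemma~\ref{assign}(1).
\end{proof}

Lemma~\ref{backward} holds for every $\W$, so the theorem also applies to randomized algorithms.

Let $\rho_A$ and $\rho_V$ be the approximation thresholds of equal-demand CARP and CVRP when the capacity is part of the input. Let $\rho_A(k)$ and $\rho_V(k)$ be the thresholds for a fixed capacity $k$. The next theorem holds whether they are all defined with deterministic algorithms or all with randomized ones.

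\begin{theorem}\label{threshold}
It holds that $\rho_A=\rho_V$. Moreover, both limits below exist, and
\[
\lim_{k\to\infty}\rho_V(k)=\lim_{k\to\infty}\rho_A(k)=\sup_k\rho_A(k).
\]
\end{theorem}
\begin{proof}
Since CVRP is a special case of CARP, we have $\rho_V\le\rho_A$ and $\rho_V(k)\le\rho_A(k)$. All these numbers are at most $\frac52$ \citep{Jan93}. Theorem~\ref{main} with $K=kN$ gives $\rho_A\le(1+\frac1N)\rho_V$ for every $N$. Hence $\rho_A=\rho_V$.

For fixed $K\ge k$, Theorem~\ref{main} gives
\[
\rho_A(k)\le\Big(1+\frac1{\floor{K/k}}\Big)\rho_V(K)+\frac{k^2}{K}.
\]
Let $K$ tend to infinity, and then take the supremum over $k$. This shows that $\sup_k\rho_A(k)\le\liminf_K\rho_V(K)$. Since $\rho_V(K)\le\rho_A(K)\le\sup_k\rho_A(k)$ for every $K$, both sequences converge to this supremum.
\end{proof}

\begin{corollary}\label{schemes}
Equal-demand CARP has
\begin{enumerate}
\item[(1)] a randomized PTAS for every fixed capacity on planar graphs and on graphs of fixed genus;
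\item[(2)] a randomized QPTAS for arbitrary capacity on graphs that exclude a fixed minor.
\end{enumerate}
\end{corollary}
\begin{proof}
The same statements are known for equal-demand CVRP. For (1), see \citet{BKS19} and \citet[Corollary~6]{CFKL20}. For (2), see \citet[Corollary~1.2]{CLPP23}. Subdividing edges preserves the genus and creates no new complete minor on four or more vertices, so these schemes apply to $J$.

Given $\varepsilon\in(0,1]$, take $N=\lceil3/\varepsilon\rceil$ and $K=kN$, and run the scheme with error $\varepsilon/3$. If $k$ and $\varepsilon$ are fixed, then so is $K$. By Theorem~\ref{main}, the ratio is at most $(1+\varepsilon/3)^2\le1+\varepsilon$.
\end{proof}

\begin{remark}
When $K=kN$, the proof of Lemma~\ref{backward} does not use machine $0$, so that machine may be omitted. Each vehicle then keeps its starting vertex, and no vehicle is added. Thus the ratio $(1+\frac1N)\rho$ also holds for the equal-demand variants with several depots or a limited number of vehicles.
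\end{remark}

\section{Proof of Lemma~\ref{backward}}\label{theproof}
Let $n_{ie}$ be the number of customers of $P_e$ that $W_i$ serves. Let $X_i$ be the set of required edges $e$ such that $n_{ie}\ge1$ and $W_i$ has no crossing of $P_e$.

The following claim uses only two properties of $P_e$: its edges have a common cost $\gamma_e$, and its total cost is at least $c(e)$.

\begin{claim}\label{projection}
The tour $T_i$ visits an endpoint of every edge in $X_i$, and
\[
c(T_i)+\sum_{e\in X_i}2\gamma_e n_{ie}\le c(W_i).
\]
\end{claim}
\begin{proof}[Claim Proof]
A crossing of $P_e$ uses every edge of $P_e$, so it costs at least $c(e)$. Hence $c(W_i)-c(T_i)$ is at least the total cost of the excursions of $W_i$.

Suppose that an excursion in $P_e$ visits $j$ inner vertices. These are the first $j$ inner vertices from its starting end. The excursion therefore traverses each of the first $j$ edges at least twice, and costs at least $2\gamma_e j$.

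Now let $e\in X_i$. Each of the $n_{ie}$ customers that $W_i$ serves on $P_e$ lies on an excursion. So the excursions of $W_i$ in $P_e$ cost at least $2\gamma_e n_{ie}$ in total. There is at least one of them, and its starting vertex is an endpoint of $e$ that remains on $T_i$. Summing over $X_i$ proves the claim.
\end{proof}

\begin{claim}\label{fractional}
The assignment problem of Algorithm~\ref{alg} has a fractional assignment of price at most
\[
c(\W)-\sum_{i\in[t]}c(T_i)+\Big(1-\frac{kN}K\Big)\cdot2\delta(E^*).
\]
\end{claim}
\begin{proof}[Claim Proof]
For each $e\in E^*$, let
\[
x_{ie}=\frac{k\,n_{ie}}{K}\quad(i\in[t]),\qquad x_{0e}=1-\frac{kN}{K}.
\]
If $n_{ie}\ge1$, then either $T_i$ traverses $e$ or $e\in X_i$. By Claim~\ref{projection}, the pair $(i,e)$ is allowed in both cases.

Every customer is served once, so $\sum_{i\in[t]}n_{ie}=N$, and hence $\sum_{i=0}^t x_{ie}=1$. The tour $W_i$ serves at most $K$ customers, so $\sum_e x_{ie}\le k$. The capacity of machine $0$ is clearly respected.

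Finally, $kN\le K$ gives $x_{ie}\le n_{ie}/N$. By (\ref{price}) and Claim~\ref{projection}, for each $i\in[t]$ we have
\[
\sum_e p_{ie}x_{ie}\le\sum_{e\in X_i}2c(e)\frac{n_{ie}}N=\sum_{e\in X_i}2\gamma_e n_{ie}\le c(W_i)-c(T_i).
\]
Machine $0$ contributes $(1-\frac{kN}K)\cdot2\delta(E^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{backward}]
By Lemma~\ref{assign}(1), the algorithm finds an integral assignment whose price is at most the bound in Claim~\ref{fractional}. Each required edge is then served by one tour that traverses it, and each tour serves at most $k$ edges. The inserted round trips and the trivial tours together cost exactly the price of the assignment. Adding the costs of the projections gives the lemma.
\end{proof}

\section{A Note on General Demands}
We now show what remains of the reduction when demands differ, and why a loss is unavoidable for transformations of this type.

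\subsection{A reduction with a small overload}
For $\theta\in(0,1]$, call a required edge \emph{heavy} if $d(e)>\theta k$, and \emph{light} otherwise. Let $E_\theta$ be the set of heavy edges.

\begin{theorem}\label{general}
Suppose that general CVRP has a $\rho$-approximation algorithm, and fix a positive integer $N$. For general CARP, one can compute in polynomial time tours that serve all required edges, have load at most $(1+\theta)k$ each, and have total cost at most
\[
\Big(1+\frac1N\Big)\rho\cdot\OPT+c(E_\theta).
\]
If every heavy edge satisfies $c(e)\le\theta^2\delta(e)$, then $c(E_\theta)\le\frac\theta2\OPT$.
\end{theorem}
\begin{proof}
We use the capacity $kN$. A light edge $e$ is replaced by $P_e$ as before, and each of its $N$ customers has demand $d(e)$. A heavy edge $e$ is replaced by a path of two edges of cost $\gamma_e=c(e)/2$, with one customer of demand $Nd(e)$ in the middle. The proof of Lemma~\ref{forward} still applies, so the CVRP algorithm returns $\W$ with $c(\W)\le(1+\frac1N)\rho\cdot\OPT$. Claim~\ref{projection} applies as well.

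Assign each heavy edge $e$ to the tour $T_i$ such that $W_i$ serves its customer. If $e\in X_i$, then the round trip along $e$ costs $2c(e)=2\gamma_e n_{ie}+c(e)$.

Let $b_i$ be $k$ minus the heavy demand assigned to $T_i$. The values $x_{ie}=n_{ie}/N$ form a fractional assignment of the light edges with capacities $b_i$ and prices (\ref{price}). Its price is the sum of $2\gamma_e n_{ie}$ over all $i$ and all light edges $e\in X_i$. Lemma~\ref{assign}(2) rounds it with no increase in price and with overload at most $\theta k$. By Claim~\ref{projection}, the total cost is at most $c(\W)+c(E_\theta)$.

Under the last assumption, $c(e)\le\frac{\theta}{k}d(e)\delta(e)$ for every heavy edge. Lemma~\ref{radial} then gives $c(E_\theta)\le\frac\theta2\OPT$.
\end{proof}

\subsection{Local transformations}
Fix a capacity $k$ and a nonempty set $D\subseteq[k]$ of demands. We consider the CARP instances with this capacity and with demands in $D$. The input lists each required edge as an ordered pair, which does not restrict its direction of traversal. In the rest of this section, the CVRP capacity is scaled to 1.

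A \emph{gadget} is a connected undirected graph with nonnegative costs, a first and a second terminal, and finitely many customers with demands in $[0,1]$. Customers of demand zero must also be served.

\begin{definition}
A \emph{local transformation} $\Gamma$ specifies a gadget $\Gamma(d,\ell)$ for every $d\in D$ and every cost $\ell\ge0$. The instance $\Gamma(I)$ is obtained from $I$ by replacing each required edge $e=(u,v)$ by a copy of $\Gamma(d(e),c(e))$ with first terminal $u$ and second terminal $v$. We say that $\Gamma$ has \emph{distortion} $\lambda$ if there are $\lambda_1,\lambda_2\ge1$ with $\lambda_1\lambda_2=\lambda$ such that, for all $I$,
\[
\OPT(I)/\lambda_1\le\OPT(\Gamma(I))\le\lambda_2\OPT(I).
\]
\end{definition}

Let $a=\max D$, $b=\min D$, and $q=\floor{k/a}$. If $\floor{k/b}=q$, then a set of edges fits into a vehicle exactly when it has at most $q$ members. Otherwise, some sets of $q+1$ demands fit and others do not.

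\begin{theorem}\label{dichotomy}
For every $k$ and $D$, the following hold.
\begin{enumerate}
\item[(1)] If $\floor{k/b}=\floor{k/a}$, then for every $N\ge1$ there is a local transformation with $N$ customers per gadget and distortion $1+\frac1N$. Every local transformation with at most $N$ customers per gadget has distortion at least $1+\frac1{6N+3}$.
\item[(2)] If $\floor{k/b}>\floor{k/a}$, then every local transformation has distortion at least $\frac{34}{33}$.
\end{enumerate}
\end{theorem}

We first derive three properties of gadgets with small distortion. Let $s(d,\ell)$ be the total demand of $\Gamma(d,\ell)$. Since $\lambda_1\ge1$, we have
\begin{equation}\label{lambda}
\lambda_1(3\lambda_2-2)\le3\lambda-2 .
\end{equation}

\begin{lemma}\label{gadgets}
Suppose that $\Gamma$ has distortion $\lambda<\frac43$. Then
\begin{enumerate}
\item[(1)] if $d_1,\dots,d_r\in D$ and $\sum_j d_j\le k$, then $\sum_j s(d_j,\ell_j)\le1$ for all costs $\ell_1,\dots,\ell_r$;
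\item[(2)] $\Gamma(d,0)$ has a closed walk of cost zero from its first terminal that visits all its customers;
\item[(3)] $\Gamma(d,1)$ has a walk of cost at most $3\lambda_2-2$ from its first to its second terminal that visits all its customers.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), join the depot to a vertex $w$ by a non-required edge of cost $M$. Attach to $w$ pendant required edges with demands $d_j$ and costs $\ell_j$. The optimum is $2M+2\sum_j\ell_j$. If $\sum_j s(d_j,\ell_j)>1$, then the transformed instance needs two tours and costs at least $4M$. For large $M$, this contradicts $\lambda_2<\frac43$.

For (2), take a single required edge $(v_0,w)$ of demand $d$ and cost zero. The transformed instance has optimum zero, and we concatenate its tours.

For (3), take a triangle on $v_0,u,v$ with unit costs in which only $(u,v)$ is required, with demand $d$. Its optimum is 3. The transformed optimum is therefore positive and at most $3\lambda_2<4$. So an optimal solution traverses edges at the depot exactly twice. Between these traversals it follows a walk in the gadget that starts and ends at terminals, visits all customers, and costs at most $3\lambda_2-2$.

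Suppose that this walk starts and ends at the same terminal. Consider a single required edge of demand $d$ and cost 1, with the depot at the corresponding endpoint. Its optimum is 2, while the transformed optimum is at most $3\lambda_2-2$. By (\ref{lambda}) we get $2\le3\lambda-2$, a contradiction. Thus the walk joins the two terminals, and we reverse it if necessary.
\end{proof}

Consider a walk of cost $\Lambda$ from the first to the second terminal that visits all customers of a gadget. The \emph{position} of a customer is the cost of the walk up to its first visit. Given $0\le x\le y\le\Lambda$, we divide the customers into three sets. The \emph{front} has the positions at most $x$, the \emph{middle} has the positions in the open interval $(x,y)$, and the \emph{back} is the rest. The front can be visited by a closed walk of cost at most $2x$ from the first terminal. The back can be visited by a closed walk of cost at most $2(\Lambda-y)$ from the second terminal.

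\begin{proof}[Proof of Theorem~\ref{dichotomy}]
If $\floor{k/b}=q$, then the problem is equal-demand CARP with capacity $q$. The upper bound in (1) is then (\ref{sandwich}).

For the lower bounds we may assume that $\lambda<\frac43$. Put $s=s(a,1)$, so that $s\le1$. Fix the walk of Lemma~\ref{gadgets}(3) in $\Gamma(a,1)$, and let $\Lambda$ be its cost. By (\ref{lambda}), we have $\lambda_1\Lambda\le3\lambda-2$.

For a multiset $S$ of demands, define an instance $I_S$ as follows. There are two parallel required edges $e=(v_0,w)$ and $f=(w,v_0)$, each of cost 1 and demand $a$. For each member of $S$ there is a pendant required edge with that demand, cost zero, and first endpoint $w$. Every tour that serves an edge visits $w$, and so costs at least 2.

Fix $x\le y$. In $\Gamma(I_S)$, serve the front of $e$ by one tour and the back of $f$ by another. These tours are feasible and cost at most $2\Lambda-2(y-x)$ together. By Lemma~\ref{gadgets}(2), all remaining customers lie on one tour of cost $2\Lambda$, which goes out through $e$ and returns through $f$. They consist of
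\begin{itemize}
\item the set $A$ formed by the back of $e$ and the front of $f$, whose demand is at most $s$;
\item the set $B$ formed by the two middles;
\item the customers in the gadgets for $S$.
\end{itemize}
Suppose that these customers fit into $t$ vehicles, whereas the CARP demands $S+\{a,a\}$ do not. Then $\OPT(I_S)\ge2(t+1)$, and therefore
\begin{equation}\label{twolane}
2(t+1)\le\lambda_1\OPT(\Gamma(I_S))\le\lambda_1\big(2(t+1)\Lambda-2(y-x)\big).
\end{equation}

For (1), divide $[0,\Lambda]$ into $N+1$ equal intervals. One of them, $(x,y)$, has no customer in its interior, so $B$ is empty. Let $S$ consist of $q-1$ copies of $a$. By Lemma~\ref{gadgets}(1), we may take $t=1$. Then (\ref{twolane}) gives $3\lambda-2\ge\lambda_1\Lambda\ge\frac{2N+2}{2N+1}$, that is, $\lambda\ge1+\frac1{6N+3}$.

For (2), divide $[0,\Lambda]$ into four equal intervals. One of them, $(x,y)$, has demand at most $s/4$ in its interior, so $B$ has demand at most $s/2$. We now choose $S$ so that we may take $t=2$.

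\textbf{Case 1: $s(b,0)\ge s/2$.} Let $M_j$ consist of $j$ copies of $a$ and $2q+1-j$ copies of $b$. Since $\floor{k/b}\ge q+1$, the multiset $M_q$ fits into two vehicles, while $M_{2q+1}$ does not. Choose $j$ with $q\le j\le2q$ such that $M_j$ fits and $M_{j+1}$ does not. Let $S$ be $M_{j+1}$ with two copies of $a$ removed, so that $M_j=S+\{a,b\}$.

Apply Lemma~\ref{gadgets}(1) to both vehicles of a packing of $M_j$. Here the displayed $a$ has cost 1 and all other members have cost zero. Then put $A$ in the place of the gadget for this $a$, and $B$ in the place of the gadget for the displayed $b$.

\textbf{Case 2: $s(b,0)<s/2$.} Let $S$ be the smallest multiset of copies of $b$ such that $S+\{a,a\}$ does not fit into two vehicles. Then $S$ is nonempty, and $(S-\{b\})+\{a,a\}$ fits.

Apply Lemma~\ref{gadgets}(1) to such a packing, with cost 1 for both copies of $a$ and cost zero for the rest. Put $A$ in the place of one gadget for $a$. Put $B$ and the gadget of the missing $b$ in the place of the other, which is possible because $s/2+s(b,0)\le s$.

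In both cases (\ref{twolane}) gives $6\le\frac{11}2\lambda_1\Lambda$. Hence $3\lambda-2\ge\frac{12}{11}$, that is, $\lambda\ge\frac{34}{33}$.
\end{proof}

\subsection{Gadgets that depend on the instance}
A local transformation does not see where an edge lies in the graph. We finally show that this information does not remove the obstacle.

Let $\lambda\ge1$. A CVRP instance $J$ is a \emph{$\lambda$-emulation} of $I$ if it is obtained by replacing the required edges with gadgets, chosen in any way, such that
\begin{enumerate}
\item[(a)] the gadgets of any set of edges of total demand at most $k$ have total demand at most 1;
\item[(b)] the gadget of each edge $e$ has a walk between its terminals that visits all its customers and costs at most $\lambda c(e)$.
\end{enumerate}
These conditions let one vehicle in $J$ imitate any feasible tour of $I$. For equal demands, (\ref{sandwich}) provides $\lambda$-emulations with $\lambda$ arbitrarily close to 1 and $\OPT(J)\ge\OPT(I)$.

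\begin{theorem}\label{adaptive}
There is an instance $I$ of general CARP with $k=12$ such that every $\lambda$-emulation $J$ of $I$ satisfies $\OPT(J)\le\frac{401}{403}\lambda\cdot\OPT(I)$.
\end{theorem}
\begin{proof}
Start with a required edge $e=(u,v)$ of cost 1 and demand 2. Join $u$ to $u_1,u_2,u_3$ and $v$ to $v_1,v_2,v_3$ by edges of cost 1. Join each of these six \emph{leaves} to the depot by an edge of cost 3. Attach to each leaf a pendant required edge of cost zero. Its demand is 5 at $u_1,u_2,v_1,v_2$, is 3 at $u_3$, and is 8 at $v_3$. Finally, join a vertex $w$ to the depot at cost 1, and attach to $w$ thirteen pendant required edges of cost zero and demand 1.

We first show that $\OPT(I)=31$. We may split tours at their visits to the depot. The edges at $w$ need two tours, of total cost 4. The other demands sum to 33, so they need at least three tours. Each of these tours costs at least 6, and the one that serves $e$ costs at least 9. So four or more such tours cost at least 27.

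Suppose that there are exactly three. The demand 8 cannot share a tour with a demand 5, so the other two tours serve two demands 5 each. Then the demand 3 goes with the demand 8, on a tour of cost at least 9, and $e$ goes with two demands 5. If the two pairs of demands 5 each use both sides of $e$, then their tours cost at least 9 each. Otherwise, one of these tours costs at least 8. The other serves $e$ and uses two leaf edges on one side. It must traverse $e$ twice or use a third leaf edge, so it costs at least 10. The total is at least 27 in all cases.

The value 27 is attained by the tours
\begin{equation}\label{three}
(v_0,u_3,u,v,v_3,v_0),\qquad(v_0,u_1,u,u_2,v_0),\qquad(v_0,v_1,v,v_2,v_0),
\end{equation}
with a round trip along $e$ added to the second. Here we omit the edges of cost zero.

Now let $J$ be a $\lambda$-emulation. If the thirteen gadgets at $w$ have total demand at most 1, then one tour serves them all, and $\OPT(J)\le2+27\lambda\le29\lambda$.

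Otherwise, one of them has demand greater than $\frac1{13}$. Since $8+3+1\le12$, condition (a) shows that the gadgets at $u_3$ and $v_3$ together leave room for a demand of $\frac1{13}$. Let $\Lambda\le\lambda$ be the cost of the walk from $u$ to $v$ given by (b). The gadget of $e$ has demand at most 1, so there is an interval $(x,y)$ of length $\Lambda/13$ for which the middle has demand at most $\frac1{13}$.

Let the first tour in (\ref{three}) follow this walk and serve the middle. Let the second serve the front by a detour from $u$, and let the third serve the back by a detour from $v$. The last two tours are feasible by (a), since $5+5+2\le12$. With two tours to $w$, we obtain
\[
\OPT(J)\le4+(8+\Lambda)+(8+2x)+\big(8+2(\Lambda-y)\big)=28+\Big(3-\frac2{13}\Big)\Lambda\le\frac{401}{13}\lambda .
\]
Since $29<\frac{401}{13}$ and $\OPT(I)=\frac{403}{13}$, the theorem follows.
\end{proof}

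\section{Conclusion}
We have shown that equal-demand CARP and equal-demand CVRP have the same approximation threshold when the capacity is part of the input. This does not by itself lower the ratio 2 on general graphs. It does mean that every future algorithm or inapproximability bound for either problem applies to the other, up to an arbitrarily small loss. Two questions remain open. The first is whether $\rho_A(k)=\rho_V(k)$ for each fixed $k$, and not only in the limit. The second is whether the thresholds agree for general demands. By Theorems~\ref{dichotomy} and~\ref{adaptive}, this cannot be proved by preserving the optimum through the edge replacements considered here.

\end{document}
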